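# A sharp welfare bound for regular time consistent portfolio strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an investor loses in the finite horizon Merton problem by following a subgame perfect strategy instead of committing to her optimal one. The market is a Markovian diffusion model, possibly incomplete, with convex portfolio constraints and no labour income. The utility function is general, with relative risk aversion bounded and at least $\gamma>0$. Suppose that the discount function $H$ has a rate decreasing to $\delta\ge0$, and let $\beta=\lim_{u\to\infty}e^{\delta u}H(u)$. If $\beta>\max(0,1-\gamma)$, every regular (smooth) subgame perfect strategy is at least as good as commitment with the fraction
$$\kappa=\frac1\beta\Big(\frac{\beta+\gamma-1}{\beta\gamma}\Big)^{\gamma/(1-\gamma)}$$
of the initial wealth. For each such $H$, this constant is the best possible over utilities, horizons and markets, with interest rates of either sign. If $\beta\le\max(0,1-\gamma)$, no positive fraction can be guaranteed. In a Black–Scholes market with a nonzero risk premium, regular subgame perfect strategies always exist. There, under a prudence condition, we also show that instantaneous gratification is the worst case for long run welfare, for each given utility and horizon.

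## 1 Introduction

An investor with a non constant discount rate can commit to the plan that is optimal today, or she can play a subgame perfect strategy against her future selves [14, 4, 2]. The second option is known to be inefficient [13, 8], and in some control problems every self strictly prefers another strategy [15]. This paper determines how large the loss can be in Merton's problem.

Our starting point is the work of Mbodji [11]. For a general utility function, he describes the subgame perfect strategy through a utility weighted discount rate that depends on time and wealth. Such averaged rates appear for isoelastic utility in Barro [1] and Mbodji and Pirvu [12]; the latter paper compares the subgame perfect and precommitment strategies numerically. The rate solves a fixed point problem and is not explicit. We show that a lower bound on it is enough to obtain a sharp welfare bound.

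The closest earlier results concern instantaneous gratification, the limiting model in which the discount function drops by a factor $\beta$ immediately. Harris and Laibson [5] showed that its value function is that of a time consistent agent with a modified utility. For power utility, Maxted [10] expressed its welfare cost as a consumption tax. For a sophisticated agent that tax is $1-\kappa$, so the modified utility and the number $\kappa$ are not new. What is new is that they bound the loss for other discount functions and general utilities, and give the exact worst case. Kleinberg, Oren and Raghavan [7] proved worst case bounds for sophisticated agents in a different setting, planning on graphs.

The difficulty is portfolio choice. Under instantaneous gratification, all selves agree on the portfolio. Under a general discount function they do not, since each self uses the curvature of her own value function, and a direct comparison of HJB equations leaves an uncontrolled error. We avoid estimating this error. Instead, we pay the investor a fictitious subsidy, equal to her risk tolerance times the excess of the utility weighted rate over its lower bound. The subsidy turns her discounted marginal utility into a state price deflator, to which the usual duality inequality [3] applies.

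Our bounds concern regular strategies, in the sense of Definition 1.4. We prove their existence only in the Black–Scholes market.

The remainder of this section describes the model. Section 2 contains the results and the main argument, Section 3 shows how to compute the bound, and the other proofs are in the appendix.

### 1.1 The financial market

Fix $T>0$ and a multidimensional Brownian motion $W$ with its augmented filtration. A vector of factors solves
$$d\Xi_t=\mu^\Xi(t,\Xi_t)\,dt+\sigma^\Xi(t,\Xi_t)\,dW_t ,$$
with coefficients that are continuous, and Lipschitz in $\xi$ uniformly in $t$. The interest rate $r$, the vector of excess returns $\mu$ and the volatility matrix $\sigma$ are bounded continuous functions of $(t,\xi)$. No sign is imposed on $r$.

The investor holds proportions $\pi_t$ of her wealth in the stocks, with $\pi_t$ in a nonempty closed convex set $\Pi$. She consumes at the rate $c_tX_t$. Her wealth satisfies
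$$dX_t=X_t\big[(r+\pi_t\cdot\mu-c_t)\,dt+\pi_t^\top\sigma\,dW_t\big].\tag{1.1}$$
We write $\mathcal A^{\pi,c}$ for the generator of $(\Xi,X)$ under the constant control $(\pi,c)$.

A *Black–Scholes market* has one stock, one Brownian motion, no factor, $\Pi=\mathbb R$, and constant coefficients with $\sigma>0$ and $\theta=\mu/\sigma\ne0$.

### 1.2 Time preferences and risk preferences

**Assumption 1.1.** The discount function $h$ belongs to $C^2([0,T]^2)$, with $h(t,t)=1$ and $h(t,s)>0$ for $t\le s$.

Define
$$\rho_h=\frac{\partial_th}{h},\qquad \underline\rho(t)=\min_{s\in[t,T]}\rho_h(t,s),\qquad \Lambda(t)=e^{-\int_0^t\underline\rho},\qquad \beta_h=\min_{s\in[0,T]}\frac{h(0,s)}{\Lambda(s)}.$$
Integrating $\rho_h(\cdot,s)\ge\underline\rho$ over $[0,t]$ gives
$$h(0,s)\le\Lambda(t)h(t,s),\qquad t\le s.\tag{1.2}$$
Hence $0<\beta_h\le1$. For exponential discounting, $\beta_h=1$.

**Definition 1.2.** Let $\delta\ge0$ and $\beta\in[0,1]$. The class $\mathcal D(\delta,\beta)$ consists of the $C^2$ functions $H:[0,\infty)\to(0,\infty)$ with $H(0)=1$ such that $\rho_H=-H'/H$ is nonincreasing with limit $\delta$, and $D(u)=e^{\delta u}H(u)$ has limit $\beta$.

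Examples are $e^{-\delta u}(\beta+(1-\beta)e^{-\lambda u})$ with $\beta,\lambda>0$, and the generalized hyperbolic functions, for which $\delta=\beta=0$. If $h(t,s)=H(s-t)$ for $t\le s$, then
$$\underline\rho(t)=\rho_H(T-t),\qquad\Lambda(t)=\frac{H(T)}{H(T-t)},\qquad\beta_h=\frac{H(T/2)^2}{H(T)}\ge\beta,\tag{1.3}$$
because $\log H$ is convex and $D$ is nonincreasing.

**Assumption 1.3.** The utility function $U$ is $C^2$ on $(0,\infty)$ and $U'>0$. Its relative risk aversion $\mathcal R(c)=-cU''(c)/U'(c)$ is bounded and satisfies $\mathcal R\ge\gamma>0$.

Both assumptions hold throughout. The letter $K$ denotes a constant that may change from line to line. Assumption 1.3 gives
$$|U(c)|+cU'(c)\le K(c^K+c^{-K}).\tag{1.4}$$

### 1.3 The intertemporal utility

A strategy is *admissible* if it is progressively measurable, takes values in $\Pi\times(0,\infty)$, and $\int_0^T(|\pi|^2+c)\,dt<\infty$ almost surely. Its consumption plan is $C_s=c_sX_s$ for $s<T$, and $C_T=X_T$.

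Let $m$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Integrals against $m$ always include this mass. The *precommitment value* is
$$V^{pc}(\xi,x)=\sup\ \mathbb E\int_0^Th(0,s)U(C_s)\,m(ds),$$
where the supremum is over admissible strategies starting from $(\xi,x)$. An expectation is taken to be $-\infty$ if the negative part is not integrable.

### 1.4 Subgame perfect strategies and value function

Let $(\bar\pi,\bar c)(t,\xi,x)$, $t<T$, be a feedback strategy with consumption plan $\bar C$. For a weight $\omega\in C^1[0,T]$, put
$$\Phi^\omega(t,\xi,x)=\mathbb E_{t,\xi,x}\int_t^T\omega(s)U(\bar C_s)\,m(ds),\qquad V(t,\xi,x)=\Phi^{h(t,\cdot)}(t,\xi,x).$$

**Definition 1.4.** The strategy is *regular* if the following hold.

- **(R1)** $\bar\pi$ and $\bar c$ are continuous, and locally Lipschitz in $x$, locally uniformly in $(t,\xi)$. The function $|\bar\pi|+\bar c+1/\bar c$ is bounded.
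- **(R2)** Each $\Phi^\omega$ is $C^{1,2}$ for $t<T$.
- **(R3)** The marginal value $v=V_x$ is $C^{1,2}$ for $t<T$, extends continuously to $t=T$ by $U'(x)$, and satisfies $0<v\le-Kxv_x$.

**Definition 1.5.** Starting from $(t,\xi,x)$, let $J_\epsilon$ be the value of $\mathbb E\int_t^Th(t,s)U(C_s)\,m(ds)$ when $(\pi,c)$ is used on $[t,t+\epsilon]$ and the feedback $(\bar\pi,\bar c)$ afterwards. A regular strategy is *subgame perfect* if
$$\liminf_{\epsilon\downarrow0}\frac{V(t,\xi,x)-J_\epsilon}{\epsilon}\ge0$$
for all $(t,\xi,x)$ with $t<T$ and all admissible $(\pi,c)$ with $|\pi|+c+1/c$ bounded.

The *efficiency* of such a strategy at $(\xi,x)$ is
$$\mathcal E=\sup\{\alpha\in(0,1]:V^{pc}(\xi,\alpha x)\le V(0,\xi,x)\},\qquad\sup\emptyset=0 .$$
Thus $1-\mathcal E$ is the share of her wealth that the investor would pay to be able to commit.

## 2 Main Results

### 2.1 The extended HJB and the utility weighted discount rate

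Put $\Psi(t,\cdot)=\Phi^{\partial_th(t,\cdot)}(t,\cdot)$. As in [11], the *utility weighted discount rate* is $\rho=\Psi_x/v$. We also set
$$\zeta=xv_x\sigma^\top\bar\pi+(\sigma^\Xi)^\top v_\xi,\qquad G=\mu v+\sigma\zeta .$$

**Proposition 2.1.** *For a regular strategy, $V$ is $C^{1,2}$ and $\Psi_x,\Psi_{xx}$ are continuous for $t<T$. The strategy is subgame perfect if and only if $(\bar\pi,\bar c)$ maximizes $\mathcal A^{\pi,c}V+U(cx)$ at every point. In that case,*
$$U'(\bar cx)=v,\qquad(\pi-\bar\pi)\cdot G\le0\quad(\pi\in\Pi),\tag{2.1}$$
$$v_t+\mathcal A^{\bar\pi,\bar c}v+rv+\bar\pi\cdot G=\rho v,\tag{2.2}$$
$$\underline\rho\le\rho\le\max\rho_h,\qquad 0\le\Phi^\omega_x\le\Lambda v\quad\text{if }0\le\omega\le h(0,\cdot).\tag{2.3}$$

**Proposition 2.2.** *In a Black–Scholes market, a regular subgame perfect strategy exists for every $T$.*

Both proofs are in the appendix. Existence in this market is the main result of [11]. The continuation step there uses a bound on the derivative of the rate that is derived only near time $T$, so we give a proof that needs no such bound. The global existence theorem of [9] assumes bounded data and uniform ellipticity, and does not apply here.

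### 2.2 Comparison with a committed investor

For $b\in(0,1]$, define
$$\hat U_b(z)=\inf_{c>0}\Big[U(c)+\frac1bU'(c)(z-c)\Big].\tag{2.4}$$
Under the hypotheses of [5], this is the modified utility of Harris and Laibson. For $b>\max(0,1-\gamma)$, let
$$\kappa(b,\gamma)=\frac1b\Big(\frac{b+\gamma-1}{b\gamma}\Big)^{\gamma/(1-\gamma)}\quad(\gamma\neq1),\qquad\kappa(b,1)=\frac1b\,e^{1-1/b}.$$
Set $\kappa(b,\gamma)=0$ for $b\le\max(0,1-\gamma)$.

**Lemma 2.3.** *The function $\hat U_b$ is nondecreasing in $b$, and $\hat U_1=U$. If $b>\max(0,1-\gamma)$, then $\hat U_b(z)\ge U(\kappa(b,\gamma)z)$, with equality when $\mathcal R\equiv\gamma$.*

**Proof.** For $c\le z$, concavity shows that the bracket in (2.4) is at least $U(z)$, which is its value at $c=z$. The infimum can therefore be taken over $c\ge z$, where the bracket is nondecreasing in $b$. Concavity also gives $\hat U_1=U$.

Let $f(a)=\int_1^au^{-\gamma}du$. Since $c^\gamma U'(c)$ is nonincreasing,
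$$U(ac)-U(c)\le cU'(c)f(a)\qquad\text{for all }a>0.$$
The function $f$ is concave. By the definition of $\kappa$, its tangent at $a_0=(b\kappa)^{1/\gamma}$ is $a\mapsto(a/\kappa-1)/b$. Taking $a=\kappa z/c$ yields $U(\kappa z)\le U(c)+U'(c)(z-c)/b$. When $\mathcal R\equiv\gamma$, equality holds at $a=a_0$. $\square$

**Theorem 2.4.** *Consider a regular subgame perfect strategy in any market of Section 1.1. Let $\omega\in C^1[0,T]$ satisfy $0<\omega\le h(0,\cdot)$, and put $b(s)=\omega(s)/\Lambda(s)$. Then every admissible plan $C$ starting from $(\xi,x)$ satisfies*
$$\mathbb E\int_0^T\omega(s)U(\bar C_s)\,m(ds)\ \ge\ \mathbb E\int_0^T\omega(s)\hat U_{b(s)}(C_s)\,m(ds).\tag{2.5}$$
*In particular, if $\max(0,1-\gamma)<b\le\beta_h$, then*
$$V(0,\xi,x)\ge V^{pc}\big(\xi,\kappa(b,\gamma)x\big).\tag{2.6}$$

**Proof.** *Step 1: the subsidy.* Define
$$\ell=(\rho-\underline\rho)\,\frac{v}{-v_x}.$$
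By Proposition 2.1 and (R3), $\ell$ is continuous and locally Lipschitz in $x$, and $0\le\ell\le Kx$. Let $\hat X$ solve
$$d\hat X=\hat X\big[(r+\bar\pi\cdot\mu-\bar c)\,dt+\bar\pi^\top\sigma\,dW\big]+\ell\,dt,\qquad\hat X_0=x .$$
Here and below, feedback functions are evaluated at $(t,\Xi_t,\hat X_t)$. The drift and volatility of $\log\hat X$ are bounded. Hence $\hat X$ exists on $[0,T]$, and $\sup_t(\hat X_t+1/\hat X_t)$ has moments of all orders.

Put $\hat C_t=\bar c\hat X_t$ for $t<T$, and $\hat C_T=\hat X_T$. By (2.1) and (R3),
$$M_t:=\Lambda(t)\,v(t,\Xi_t,\hat X_t)=\Lambda(t)U'(\hat C_t),\qquad0\le t\le T.$$
Since $\ell v_x=-(\rho-\underline\rho)v$, Itô's formula and (2.2) give
$$dM=-(rM+\Lambda\,\bar\pi\cdot G)\,dt+\Lambda\,\zeta^\top dW.\tag{2.7}$$

*Step 2: budget relations.* Let $X$ be the wealth of an admissible strategy $(\pi,c)$. By (2.7) and (2.1), the drift of $MX$ is
$$\Lambda X(\pi-\bar\pi)\cdot G-MC\le-MC.$$
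We localize on $[0,T)$ and apply Fatou's lemma to get
$$\mathbb E\int_0^TMC\,dm\le M_0x.\tag{2.8}$$
In the same way, the drift of $M\hat X$ is $M(\ell-\hat C)$. By (1.4) and the moment bounds, dominated convergence applies this time, so
$$M_0x=\mathbb E\int_0^TM\hat C\,dm-\mathbb E\int_0^TM\ell\,dt.\tag{2.9}$$

*Step 3: welfare.* The Markov property and (R2) give
$$\Phi^\omega_t+\mathcal A^{\bar\pi,\bar c}\Phi^\omega+\omega U(\bar cx)=0 .\tag{2.10}$$
So the drift of $\Phi^\omega(t,\Xi_t,\hat X_t)$ is $\ell\Phi_x^\omega-\omega U(\hat C)$. By (R1) and (1.4), $|\Phi^\omega|\le K(x^K+x^{-K})$, and $\Phi^\omega\to\omega(T)U$ locally uniformly as $t\uparrow T$. Also $0\le\Phi_x^\omega\le M$ by (2.3). Dominated convergence gives
$$\Phi^\omega(0,\xi,x)=\mathbb E\int_0^T\omega U(\hat C)\,dm-\mathbb E\int_0^T\ell\,\Phi^\omega_x\,dt .$$
Combining this with (2.9), we obtain
$$\Phi^\omega(0,\xi,x)=M_0x+\mathbb E\int_0^T\big[\omega U(\hat C)-M\hat C\big]dm+\mathbb E\int_0^T\ell\,(M-\Phi^\omega_x)\,dt.\tag{2.11}$$
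The last term is nonnegative. By (2.8) and the identity $M=\omega U'(\hat C)/b$,
$$\Phi^\omega(0,\xi,x)\ge\mathbb E\int_0^T\omega\Big[U(\hat C)+\frac1bU'(\hat C)(C-\hat C)\Big]dm,$$
which proves (2.5).

For (2.6), take $\omega=h(0,\cdot)$, so that $b(s)\ge\beta_h$, and apply Lemma 2.3. The admissible plans from wealth $\kappa x$ are exactly the plans $\kappa C$ with $C$ admissible from $x$. $\square$

**Remark 2.5.** The theorem can be restarted at any date and state. If $H\in\mathcal D(\delta,\beta)$, one regular subgame perfect strategy therefore has efficiency at least $\kappa(\beta,\gamma)$ for all selves simultaneously, each compared with her own commitment optimum.

### 2.3 The worst case

We first fix the discount function and vary everything else.

**Theorem 2.6.** *Let $H\in\mathcal D(\delta,\beta)$, $h(t,s)=H(s-t)$ and $\gamma>0$. Then*
$$\inf\mathcal E=\kappa(\beta,\gamma).$$
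*The infimum is over all horizons, markets of Section 1.1, utilities satisfying Assumption 1.3, regular subgame perfect strategies and initial states. It is unchanged if only power utilities and Black–Scholes markets, with $r\in\mathbb R$, are allowed.*

Thus the loss stays uniformly below the whole of wealth exactly when $\beta>0$ and $\beta+\gamma>1$. It is of second order in the bias, since $1-\kappa\sim(1-\beta)^2/(2\gamma)$ as $\beta\uparrow1$.

Next we vary only the discount function. To compare different members of $\mathcal D(\delta,\beta)$, we use their common long run criterion
$$V^{lr}=\mathbb E\int_0^Te^{-\delta s}U(\bar C_s)\,m(ds).$$

**Theorem 2.7.** *Fix a Black–Scholes market, $T$, $x$, $\delta\ge0$ and $\beta\in(0,1)$. Suppose that $U$ is $C^3$, that $\mathcal P=U'U'''/(U'')^2$ is bounded, and that*
$$\sup\mathcal P<\frac{2-\beta}{1-\beta}.\tag{2.12}$$
*Then the infimum of $V^{lr}$ over all $H\in\mathcal D(\delta,\beta)$ and their regular subgame perfect strategies equals*
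$$\hat V(x)=\sup\ \mathbb E\Big[\int_0^Te^{-\delta s}\hat U_\beta(C_s)\,ds+e^{-\delta T}U(X_T)\Big],$$
*where the supremum is over admissible strategies. For any $H$ in the class, the infimum is approached along $H_n(u)=e^{-\delta u}D(nu)$.*

Condition (2.12) is the prudence condition of [5], and $\hat V$ is the instantaneous gratification value. Obtaining that model by shortening the present is also an idea of [5]. The point of the theorem is that no discount function in the class does worse than this limit. The proofs of Theorems 2.6 and 2.7 are in the appendix.

## 3 Algorithm for bounding the value of commitment

The bound requires neither the market coefficients nor the equilibrium.

**Step 1.** Compute $\underline\rho$, $\Lambda$ and $\beta_h$. For $H\in\mathcal D(\delta,\beta)$, use (1.3).

**Step 2.** Find a lower bound $\gamma$ for relative risk aversion, and check that $\beta_h+\gamma>1$.

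**Step 3.** Relative to any regular subgame perfect strategy, commitment is worth at most the share $1-\kappa(\beta_h,\gamma)$ of wealth.

The table gives $1-\kappa(\beta,\gamma)$.

| | $\gamma=1/2$ | $\gamma=1$ | $\gamma=2$ | $\gamma=5$ |
|---|---|---|---|---|
| $\beta=0.9$ | 1.2% | 0.6% | 0.3% | 0.1% |
| $\beta=0.7$ | 18.4% | 6.9% | 3.1% | 1.2% |
| $\beta=0.5$ | 100% | 26.4% | 11.1% | 4.1% |

On a fixed horizon, the bound can be informative even when $\beta=0$. For $H(u)=(1+4u)^{-1/4}$ and $T=40$, we have $\beta_h\approx0.396$. If $\gamma=2$, commitment is then worth less than 19% of wealth.

## 4 Appendix

### Proof of Proposition 2.1

The linear map $\omega\mapsto\Phi^\omega$ sends $C^1[0,T]$ into the Fréchet space of functions that are $C^{1,2}$ for $t<T$. Each point value is continuous in $\omega$, so the map is continuous by the closed graph theorem. The curve $t\mapsto h(t,\cdot)$ is $C^1$ with values in $C^1[0,T]$. This gives the regularity of $V$ and $\Psi$. The chain rule and (2.10) give
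$$V_t+\mathcal A^{\bar\pi,\bar c}V+U(\bar cx)=\Psi .\tag{4.1}$$

Fix $(t,\xi,x)$ and write $\mathcal H(\pi,c)=\mathcal A^{\pi,c}V(t,\xi,x)+U(cx)$. Apply Itô's formula to $\Phi^{h(t,\cdot)}$ along a deviation, stopped on leaving a neighbourhood of $(\xi,x)$. The probability of leaving before $t+\epsilon$ is $O(\epsilon^4)$. By (1.4) and the Cauchy–Schwarz inequality, this event contributes $o(\epsilon)$. Using (2.10) and continuity, we find
$$J_\epsilon-V(t,\xi,x)=\mathbb E\int_t^{t+\epsilon}\big[\mathcal H(\pi_s,c_s)-\mathcal H(\bar\pi,\bar c)\big]ds+o(\epsilon),$$
with $(\bar\pi,\bar c)$ evaluated at $(t,\xi,x)$. So the maximum condition is sufficient, and constant deviations show that it is necessary. Its first order conditions are (2.1), because $\nabla_\pi\mathcal H(\bar\pi,\bar c)=xG$.

Now freeze $\pi=\bar\pi(t,\xi,x)$ and $C=x\bar c(t,\xi,x)$. By (4.1) and the maximum condition, the function
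$$x'\mapsto\big(V_t+\mathcal A^{\pi,C/x'}V-\Psi\big)(t,\xi,x')+U(C)$$
is nonpositive and vanishes at $x'=x$. It is differentiable by (R3). Setting its derivative at $x$ equal to zero gives (2.2).

Two wealth paths driven by the same $(\Xi,W)$ cannot cross, by pathwise uniqueness. Consumption $(U')^{-1}(v)$ increases with wealth, because $v_x<0$. Hence $\Phi^\omega_x(t,\cdot)\ge0$ whenever $\omega\ge0$ on $[t,T]$. We obtain (2.3) by applying this to the weights
$$\partial_th(t,\cdot)-\underline\rho(t)h(t,\cdot),\qquad(\max\rho_h)h(t,\cdot)-\partial_th(t,\cdot),\qquad\omega,\qquad\Lambda(t)h(t,\cdot)-\omega .$$
The last one is nonnegative by (1.2). $\square$

### Gaussian estimates

From now on the market is Black–Scholes. As in [11], we use the logarithm $y$ of marginal utility as the state variable. Put
$$\nu=\theta^2/2,\qquad Z_t=e^{-(r+\nu)t-\theta W_t},\qquad I_0(y)=(U')^{-1}(e^y),\qquad U_0=U\circ I_0,$$
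$$g=-U_0'=-e^yI_0',\qquad g_1=e^yI_0,\qquad\|f\|=\sup_y|f(y)|/g(y).$$
Since $-I_0'/I_0=1/\mathcal R(I_0)$, the functions $g$ and $g_1$ are comparable and $\|g_1'\|<\infty$. Consequently $g(y')\le Kg(y)e^{K|y'-y|}$.

Let $P_{t,s}$ be the transition operator of $dY=(\underline\rho-r-\nu)\,dt-\theta\,dW$. Its kernel is Gaussian, so
$$K^{-1}g\le P_{t,s}g\le Kg,\qquad\|\partial_yP_{t,s}f\|\le\frac{K\|f\|}{\sqrt{s-t}},\tag{4.2}$$
$$\|P_{t,s}f-f\|\le K\|f'\|\Big(\sqrt{s-t}+\int_t^s|\underline\rho|\Big).\tag{4.3}$$
These constants depend on $h$ only through an upper bound for $\int_0^T|\underline\rho|$.

Let $\mathbb B_L$ be the set of continuous functions $\phi:[0,T]\times\mathbb R\to[0,L]$. For $\phi\in\mathbb B_L$ and $t\le s$, define $w^s$ by
$$w^s(t)=P_{t,s}g+\int_t^s\partial_yP_{t,u}\big[\phi(u)w^s(u)\big]du.\tag{4.4}$$
This is the integral form of
$$w_t+\nu w_{yy}+\big((\underline\rho+\phi-r-\nu)w\big)_y=0,\qquad w(s)=g.$$
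By (4.2), the $n$th term of the Picard series has norm at most $K(KL\sqrt{s-t})^n/\Gamma(1+n/2)$. So (4.4) has a unique solution of bounded norm. It is jointly continuous, and
$$\|w^s(t)-P_{t,s}g\|\le K_L\sqrt{s-t},\tag{4.5}$$
where $K_L$ may also depend on $L$.

The solution operator of (4.4), with a general terminal function in place of $g$, preserves positivity. For smooth $\phi$ with bounded derivatives, this follows from the Feynman–Kac formula. The general case follows by mollifying $\phi$ and using dominated convergence in the Picard series. By (4.3) and the argument for (4.5), the operator maps $g_1$ to a function at least $g_1/2$ on every sufficiently short time interval. Iterating over finitely many intervals gives
$$w^s(t)\ge c_1g,\tag{4.6}$$
where $c_1>0$ may depend on $h$ and $L$, but not on $\phi,t,s$.

### Proof of Proposition 2.2

Constants in this proof may depend on $h$.

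*The fixed point.* Take $L=\max\rho_h-\min\rho_h$ and define
$$q(t)=\int_t^Th(t,s)w^s(t)\,m(ds),\qquad j(t)=\int_t^T\big(\rho_h(t,s)-\underline\rho(t)\big)h(t,s)w^s(t)\,m(ds).$$
By (4.5), (4.6) and the mass of $m$ at $T$, the function $q$ is comparable with $g$, uniformly in $\phi$ and $t$. The map $F[\phi]=j/q$ sends $\mathbb B_L$ into itself.

Use the complete metric induced by $|\phi|_\lambda=\sup e^{-\lambda(T-t)}|\phi(t,y)|$. For two elements $\phi,\tilde\phi$ of $\mathbb B_L$, let
$$\Delta=\sup_{t\le s}e^{-\lambda(T-t)}\|w^s(t)-\tilde w^s(t)\|.$$
Subtracting the equations (4.4) gives $\Delta\le K\lambda^{-1/2}(|\phi-\tilde\phi|_\lambda+\Delta)$. Also $|F[\phi]-F[\tilde\phi]|_\lambda\le K\Delta$. Thus $F$ is a contraction for large $\lambda$. Let $\phi$ be its fixed point, and put $\bar\rho=\underline\rho+\phi$.

*Regularity.* For a $C^1$ kernel $f(t,s)$, the function $Q^f(t)=\int_t^Tf(t,s)w^s(t)\,m(ds)$ satisfies, in distributions,
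$$Q^f_t+\nu Q^f_{yy}+\big((\bar\rho-r-\nu)Q^f\big)_y=Q^{\partial_tf}-f(t,t)g .$$
This is a heat equation whose source is a locally bounded function plus the $y$ derivative of one. So $Q^f$ is locally Hölder continuous for $t<T$, and hence so is $\bar\rho=Q^{\partial_th}/Q^h$. Taking $f=h$ gives
$$q_t+\nu q_{yy}+\big((\bar\rho-r-\nu)q\big)_y-\bar\rho q+g=0,\qquad q(T)=g.\tag{4.7}$$

Set $\bar p(t,y)=\int_y^\infty e^{-z}q(t,z)\,dz$. Both $\bar p$ and $-\bar p_y$ are comparable with $I_0$, so $\bar p(t,\cdot)$ is a decreasing bijection onto $(0,\infty)$. Moreover,
$$\bar p_t+\nu\bar p_{yy}+(\bar\rho+\nu-r)\bar p_y-r\bar p+I_0=0,\qquad\bar p(T)=I_0.\tag{4.8}$$
Indeed, the $y$ derivative of the left side vanishes by (4.7), and $\bar p,\bar p_y,I_0$ tend to zero as $y\to\infty$, uniformly in $t$. Interior Schauder estimates show that $\bar p$ is $C^{1,2}$ for $t<T$.

*The strategy.* At $x=\bar p(t,y)$, define
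$$\bar c=\frac{I_0}{\bar p},\qquad\bar\pi=-\frac{\theta\bar p_y}{\sigma\bar p}.$$
Then (R1) holds. By Itô's formula and (4.8), the resulting wealth is $\bar p(s,\bar Y_s)$, where
$$d\bar Y_s=\big(\bar\rho(s,\bar Y_s)-r-\nu\big)ds-\theta\,dW_s .$$
For $\omega\in C^1[0,T]$, let
$$\Theta(t)=\int_t^T\omega(s)P_{t,s}U_0\,m(ds)-\int_t^TP_{t,u}\big[\phi(u)Q^\omega(u)\big]du .$$
Equation (4.4) gives $\Theta_y=-Q^\omega$. Hence
$$\Theta_t+\nu\Theta_{yy}+(\bar\rho-r-\nu)\Theta_y+\omega U_0=0,\qquad\Theta(T)=\omega(T)U_0 .$$
The function $\Theta$ is $C^{1,2}$ for $t<T$ by Schauder estimates, and it grows at most exponentially. Itô's formula then gives $\Theta(t,y)=\Phi^\omega(t,\bar p(t,y))$. This proves (R2), together with
$$\Phi^\omega_x(t,\bar p)=e^yQ^\omega/q.\tag{4.9}$$
It follows that $v(t,\bar p)=e^y$ and $\rho(t,\bar p)=\bar\rho$. Since $-xv_x/v=-\bar p/\bar p_y$, condition (R3) holds.

Finally, $U'(\bar cx)=v$ and $\bar\pi=-\theta v/(\sigma xv_x)$. By concavity these controls maximize $\mathcal A^{\pi,c}V+U(cx)$, and Proposition 2.1 applies. $\square$

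### Proof of Theorem 2.6

The lower bound follows from (2.6) and (1.3). For the upper bound, first let $\gamma\ne1$ and $U(c)=c^{1-\gamma}/(1-\gamma)$. Fix $\theta\neq0$ and choose $r$ so that
$$(1-\gamma)(r+\nu/\gamma)=\delta .$$
Put $k=1-1/\gamma$, so that $g=e^{ky}/\gamma$. The map $F$ preserves the functions that do not depend on $y$, so its fixed point is one of them. By uniqueness, $\eta=\bar\rho-\delta\ge0$ depends only on the remaining time $\tau=T-t$.

Solving (4.4) gives
$$w^{t+u}(t)=e^{\delta u}\psi(\tau,u)\,g,\qquad\psi(\tau,u)=\exp\Big(k\int_{\tau-u}^\tau\eta\Big).$$
The functions $A=q/g$ and $\chi=\eta A$ therefore satisfy
$$A(\tau)=\int_0^\tau D(u)\psi(\tau,u)\,du+D(\tau)\psi(\tau,\tau),$$
$$\chi(\tau)=\int_0^\tau|D'(u)|\psi(\tau,u)\,du+|D'(\tau)|\psi(\tau,\tau).$$
Differentiating the first identity gives
$$A'=1-\chi/\gamma,\qquad A(0)=1.\tag{4.10}$$

The subgame perfect value is $A(T)^\gamma U(x)$. By the martingale method [6, Chapter 3], the precommitment plan is proportional to $(H(s)/Z_s)^{1/\gamma}$. Since $\mathbb EZ_s^k=e^{\delta s/\gamma}$, its value is $B(T)^\gamma U(x)$, where
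$$B(\tau)=\int_0^\tau D(u)^{1/\gamma}du+D(\tau)^{1/\gamma}.$$
Thus $\mathcal E=(A(T)/B(T))^{\gamma/(1-\gamma)}$. We write $\rho_D=\rho_H-\delta=|D'|/D$, which decreases to zero.

*Case 1: $\beta>\max(0,1-\gamma)$.* We claim that $\chi(\tau)\to1-\beta$. Given the claim, (4.10) yields $A(T)/T\to(\beta+\gamma-1)/\gamma$. Since $B(T)/T\to\beta^{1/\gamma}$, it follows that $\mathcal E\to\kappa(\beta,\gamma)$ as $T\to\infty$.

If $\gamma<1$, then $\psi\le1$, so $\limsup\chi\le1-\beta<\gamma$. By (4.10), $A\to\infty$, and hence $\eta=\chi/A\to0$. So $\psi(\tau,u)\to1$ for each $u$, and dominated convergence proves the claim.

If $\gamma>1$, then $\psi\ge1$ and $\psi$ is nondecreasing in $u$. Also $\beta\tau\le A\le1+\tau$. For $\vartheta\in(0,1)$, splitting the integral for $\chi$ at $\vartheta\tau$ gives
$$1-D(\tau)\le\chi(\tau)\le(1-\beta)\psi(\tau,\vartheta\tau)+\rho_D(\vartheta\tau)A(\tau).\tag{4.11}$$
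Since $\beta>0$, the monotone function $\rho_D$ is integrable, so $u\rho_D(u)\to0$. The last term in (4.11) therefore tends to zero.

The inequality $A\ge\frac12\beta\tau\,\psi(\tau,\tau/2)$ and (4.11) with $\vartheta=1/2$ show that $\chi$ is bounded. Hence $\eta(\tau)\le K/\tau$, and $\psi(\tau,\vartheta\tau)\le(1-\vartheta)^{-kK}$. Letting $\tau\to\infty$ and then $\vartheta\downarrow0$ in (4.11) proves the claim.

*Case 2: $\beta=0$ and $\gamma>1$.* We show that $A/B$ is unbounded, so that $\inf_T\mathcal E=0$. Here $B(\tau)=o(\tau)$. Moreover $\rho_DB\to0$, because for $\tau\ge u_0$,
$$\rho_D(\tau)B(\tau)\le(1+u_0)\rho_D(\tau)+\int_{u_0}^\tau\rho_DD^{1/\gamma}\le(1+u_0)\rho_D(\tau)+\gamma D(u_0)^{1/\gamma}.$$
Equation (4.10) gives $k\eta=(\gamma-1)(1-A')/A$. Inserting this in $A(\tau)\ge D(\tau)\psi(\tau,\tau)$, we get
$$\gamma\log A(\tau)\ge\int_0^\tau\Big(\frac{\gamma-1}{A(u)}-\rho_D(u)\Big)du .$$
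If $A\le KB$, the integrand is eventually at least $(\gamma-1)/(2KB(u))$, which eventually exceeds any given multiple of $1/u$. This contradicts $A\le1+\tau$.

*The remaining cases.* Every power utility with risk aversion $\gamma'\ge\gamma$ is allowed in the infimum.

- If $\gamma=1$ and $\beta>0$, use Case 1 and let $\gamma'\downarrow1$.
- If $0<\beta\le1-\gamma$, use Case 1 and let $\gamma'\downarrow1-\beta$. Then $\kappa(\beta,\gamma')\to0$.
- If $\beta=0$ and $\gamma\le1$, use Case 2 with $\gamma'=2$. $\square$

### Proof of Theorem 2.7

*Step 1: the lower bound.* Apply Theorem 2.4 with $\omega(s)=D(T)e^{-\delta s}\le H(s)$. By (1.3), $b(s)=D(T-s)\ge\beta$ and $b(T)=1$. Lemma 2.3 then gives $V^{lr}\ge\hat V(x)$.

*Step 2: the modified utility.* A direct computation gives $g'/g=2-\mathcal P(I_0)$. So $\|g'\|<\infty$, and (2.12) implies
$$g+\lambda(g'-g)>0\qquad\text{for }0\le\lambda\le1-\beta.\tag{4.12}$$
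Let $\hat I=I_0+(1-\beta)I_0'$. Then $\hat I'=-e^{-y}[g+(1-\beta)(g'-g)]<0$ and $\hat I(\infty)=0$, so $\hat I>0$.

With $c=I_0(y')$, the bracket in (2.4) for $b=\beta$ has derivative $e^{y'}(z-\hat I(y'))/\beta$ in $y'$. For $z=\hat I(y)$ it is therefore minimal at $y'=y$, and
$$\beta\hat U_\beta(\hat I(y))=\beta U_0(y)+e^y\big(\hat I(y)-I_0(y)\big).\tag{4.13}$$

*Step 3: estimates uniform in $n$.* Consider the strategy of Proposition 2.2 for $H_n\in\mathcal D(\delta,\beta)$. Since $\int_0^T|\underline\rho_n|\le\delta T+\log(1/\beta)$, the constants in (4.2), (4.3) and (4.5) do not depend on $n$. Also,
$$\Lambda_n(t)\to e^{-\delta t}\quad(t<T),\qquad\Lambda_n(T)\to\beta e^{-\delta T}.$$
The kernel defining $j_n$ is
$$a_n(t,s)=n\big[\rho_D(n(s-t))-\rho_D(n(T-t))\big]H_n(s-t).$$
It vanishes at $s=T$ and satisfies $0\le a_n\le n|D'(n(s-t))|$. Its mass $\lambda_n(t)=\int_t^Ta_n\,ds$ lies in $[0,1-\beta]$. For $t<T$ the mass tends to $1-\beta$, because $u\rho_D(u)\to0$.

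Suppose that $\phi_n\le L$ on $[t_0,T]\times\mathbb R$, and write $j_n=\lambda_ng+e_n$. By (4.3) and (4.5), for $t\ge t_0$,
$$\|e_n(t)\|\le K_L\int_0^Tn|D'(nu)|\sqrt u\,du+K\int_t^Ta_n(t,s)\Big(\int_t^s\underline\rho_n\Big)ds.\tag{4.14}$$
The first term tends to zero. The second is bounded independently of $n$ and $L$, and tends to zero for each $t<T$. It therefore tends to zero in $L^3(0,T)$.

Since $\phi_nq_n=j_n$, Duhamel's formula for (4.7) reads
$$q_n(t)=\frac{\Lambda_n(T)}{\Lambda_n(t)}P_{t,T}g+\int_t^T\frac{\Lambda_n(u)}{\Lambda_n(t)}\Big\{P_{t,u}\big[g+\lambda_n(u)(g'-g)\big]+(\partial_y-1)P_{t,u}e_n(u)\Big\}du .$$
The first term is at least $2c_0g$, with $c_0>0$ independent of $n$ and $L$. The term containing $g'$ is nonnegative by (4.12). The term containing $e_n$ tends to zero in norm, uniformly in $t\ge t_0$, by (4.2), (4.14) and Hölder's inequality.

Thus, for $n$ beyond a threshold that depends on $L$ but not on $t_0$,
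$$q_n\ge c_0g,\qquad j_n\le K_0g\qquad\text{on }[t_0,T],$$
with $K_0$ independent of $n$ and $L$. Choose $L=2K_0/c_0$. For large $n$, the bound $\phi_n\le L$ on $[t_0,T]$ then implies $\phi_n\le L/2$ there.

For fixed $n$, the map $t\mapsto w^s(t)$ is norm continuous, by (4.4) and $\|g'\|<\infty$. Hence $t\mapsto\sup_y\phi_n(t,y)$ is continuous, and it vanishes at $T$. It follows that $\phi_n\le L$ on all of $[0,T]$. In particular, $q_n$ is comparable with $g$ uniformly for large $n$, and
$$\|j_n(t)-(1-\beta)g\|\to0\qquad(t<T).\tag{4.15}$$

*Step 4: passage to the limit.* The numbers $y_n=\log v_n(0,x)$ are bounded, because $\bar p_n$ is uniformly comparable with $I_0$. Take any subsequence along which $y_n$ converges, to $y$ say.

In a Black–Scholes market, $G=0$ and $\zeta=-\theta v$. So (2.7) gives $M_t=e^{y_n}Z_t$. Put $Y_t=y+\delta t+\log Z_t$. Since $U'(\hat C)=M/\Lambda_n$ and $\ell v=j_n$, the subsidized plan satisfies, by (4.15),
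$$\hat C_t\to I_0(Y_t),\qquad\ell\to-(1-\beta)I_0'(Y_t)\quad(t<T),\qquad\hat C_T\to I_0(Y_T-\log\beta).$$
Define $C^*_t=\hat I(Y_t)$ for $t<T$, and $C_T^*=I_0(Y_T-\log\beta)$.

All integrands in (2.9) and (2.11) are dominated by $K\exp(K\sup_t|W_t|)$. The limit of (2.9) is $\mathbb E\int_0^TZC^*dm=x$. The market is complete, so $C^*$ is an admissible plan from $x$.

Now use (2.11) with $\omega_n(s)=D(nT)e^{-\delta s}$. By (4.9), its last integrand is
$$\phi_n\int_t^T\big[\Lambda_n(t)H_n(s-t)-\omega_n(s)\big]w^s(t)\,m(ds).$$
This tends to zero for $t<T$, since both terms in the bracket tend to $\beta e^{-\delta s}$ when $s>t$. Using the budget identity for $C^*$ and (4.13), the limit of (2.11) becomes
$$\lim V^{lr}_n=\mathbb E\Big[\int_0^Te^{-\delta t}\hat U_\beta(C_t^*)\,dt+e^{-\delta T}U(C_T^*)\Big]\le\hat V(x).$$
By Step 1, equality holds. The subsequence was arbitrary, so $V_n^{lr}\to\hat V(x)$. $\square$
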